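# Limited Independence and the Probability of a Bernoulli Sum Exceeding its Expectation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the tight lower bound of $\frac14$ on the probability that a binomial random variable exceeds its expectation remains valid when the trials are only 14-wise independent, and that it fails for 11-wise independent trials. When the expectation is at least 30, the exact degree of independence needed is 12. For real-valued variables that share their first moments with a binomial whose mean is at least 4 away from both ends of its range, the exact number of moments needed is 14.

## 1 Motivation

This paper examines how much independence is needed for a sum of $m$ Bernoulli trials to exceed its expectation with probability $\frac14$. Greenberg and Mohri [9] proved that $\mathbb P[X\ge \mathbb E[X]]>\frac14$ for a binomial variable $X$ with success probability $p>\frac1m$, and that the constant is tight. Their inequality justifies the ghost sample step in relative deviation bounds, and it is also used in the analysis of randomized algorithms [7]. Since its conclusion cannot be improved, the natural question is how far its hypotheses can be weakened.

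The hypothesis on $p$ is well understood. Doerr [7] showed that $\mathbb P[X>\mathbb E[X]]\ge\frac14$ for $0.29/m\le p<1$, and Pinelis [11] replaced $0.29$ by the optimal value $\ln\frac43$. Ai, Karagiannis, Kuželka and Pelekis [1] recently obtained the same constant for many distributions with a log-concave survival function. These arguments depend on the shape of the distribution. Under $k$-wise independence only the first $k$ moments of the sum are known, and its distribution can be concentrated on a few widely spaced points.

The results available in that setting are less precise. The fourth moment method [4, 10] gives a lower bound of about $0.155$ for 4-wise independent trials with large variance. Bounded independence is known to fool halfspaces [6], with constants too large for the present question. The closest earlier work is that of Benjamini, Gurel-Gurevich and Peled [3]. They applied the classical moment problem to show that the majority of $k$-wise independent fair bits has bias $O(1/\sqrt k)$. We follow them in using the Chebyshev–Markov–Stieltjes inequality.

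For fair bits, the quadrature rule in that inequality is symmetric, and it suffices to estimate its central weight. For general $p$ the rule is asymmetric, and the asymmetry changes the answer: the normal approximation suggests that 12 moments are enough, whereas 14 are needed. Our main tool is an exact formula for this asymmetry which does not require locating the nodes of the rule. We have not seen this formula, or the thresholds below, in earlier work.

Section 2 states the results and Section 3 proves them.

## 2 Main result

**Definition 1.** *A random variable $X$ belongs to $B_k(m,p)$ if $X=X_1+\dots+X_m$, where each $X_i\in\{0,1\}$ has mean $p$ and any $k$ or fewer of the $X_i$ are independent.*

Such a variable has the same first $k$ moments as the binomial distribution $B(m,p)$. Conversely, every distribution on $\{0,\dots,m\}$ with these moments arises in this way. Indeed, draw $X$ and place the successes on a uniformly random set of $X$ trials. Then any $j\le \min(k,m)$ given trials all succeed with probability $\mathbb E\binom Xj/\binom mj=p^j$.

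**Theorem 1.** *Let $X\in B_{14}(m,p)$. If $p>\frac1m$, then*
$$\mathbb P\big[X\ge \mathbb E[X]\big]>\tfrac14 .$$
*If $\frac{0.29}m\le p<1$, then $\mathbb P[X>\mathbb E[X]]\ge\frac14$.*

**Theorem 2.** *(a) If $X\in B_{12}(m,p)$ and $\frac{30}m\le p<1$, then $\mathbb P[X>\mathbb E[X]]>\frac14$.*

*(b) For every $p\in(0,1)$, every $\epsilon>0$ and all large $m$, some $X\in B_{11}(m,p)$ has $\mathbb P[X\ge\mathbb E[X]]<\frac7{30}+\epsilon$.*

**Theorem 3.** *(a) Let $m\ge15$ and $4\le mp\le m-4$. Every real-valued $X$ with the same first 14 moments as $B(m,p)$ satisfies $\mathbb P[X>\mathbb E[X]]>\frac14$.*

*(b) For all large $m$, some real-valued $X$ with the same first 13 moments as $B(m,\frac9m)$ has $\mathbb P[X\ge\mathbb E[X]]<\frac14$.*

Since $\frac7{30}<\frac14$, the smallest $k$ for which the theorem of [9] holds throughout $B_k(m,p)$ is 12, 13 or 14. We do not decide among these three values. Only expectations below 30 are in question, and by Theorem 3(b) any improvement on 14 has to use the support of $X$ as well as its moments.

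Unlike Doerr's constant $0.29$, the constant $\ln\frac43$ of Pinelis is not valid for any fixed $k$. To see this, take $mp=\ln\frac43$ and add $\epsilon(-1)^j\binom{k+1}j$ to the binomial probability of $j$, for $j\le k+1$. This preserves the first $k$ moments, a small fixed $\epsilon>0$ is admissible for all large $m$, and $\mathbb P[X>\mathbb E[X]]$ tends to $\frac14-\epsilon$.

## 3 Proof

The proof bounds separately the central weight and the asymmetry of a quadrature rule. As in [9, 7], we first reduce to an integer expectation.

**Lemma 1.** *Let $X\in B_k(m,p)$ and $a=\lfloor mp\rfloor\ge1$. Then $\mathbb P[X>mp]\ge\mathbb P[X'>a]$ for some $X'\in B_k(m,\frac am)$.*

*Proof.* Keep each success independently with probability $a/(mp)$. The number $X'$ of successes kept belongs to $B_k(m,\frac am)$ and is at most $X$. ∎

Until the end of Corollary 1, assume that $m\ge15$ and $s=\min(mp,mq)\ge4$, where $q=1-p$. Set
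$$\eta=\frac1{m-3},\qquad \gamma=\frac{q-p}{\sqrt{(m-3)pq}},\qquad x=\gamma^2,\qquad c_j=j\big(1+(4-j)\eta\big).$$
Let $Y$ be a $B(m,p)$ variable, centered and divided by $\sqrt{(m-3)pq}$. Its monic orthogonal polynomials are rescaled Krawtchouk polynomials, given by
$$\pi_0=1,\qquad\pi_1=y,\qquad\pi_{j+1}=(y-j\gamma)\pi_j-c_j\pi_{j-1}.\tag{1}$$
Write $b_j=\sqrt{c_j}$, $\phi_j=\pi_j/(b_1\cdots b_j)$ and $v_j=\phi_j(0)$. Since $m(m-2s)\le(m-s)^2$, the parameters satisfy
$$0<\eta\le\frac1{12},\qquad x\le c_1x=\frac{m(m-2s)^2}{(m-3)^2s(m-s)}\le\frac{(m-s)(m-2s)}{s(m-3)^2}\le\frac1s\le\frac14.\tag{2}$$

Fix $N\in\{6,7\}$ and let $n\le N$ be the largest index with $v_n\ne0$. Two consecutive $v_j$ cannot both vanish, so $n\ge5$. Let $J$ be the symmetric tridiagonal matrix indexed by $0,\dots,n$, with off-diagonal entries $b_1,\dots,b_n$ and diagonal entries
$$d_j=j\gamma\quad(j<n),\qquad d_n=-b_nv_{n-1}/v_n .$$
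This choice of $d_n$ gives $Jv=0$.

Let $\nu$ be the spectral measure of $J$ at the first coordinate vector $e_0$. It has $n+1$ atoms, one of which is $0$, and an atom $y$ has mass $1/\sum_{j\le n}\phi_j(y)^2$. Define
$$K=\sum_{j=0}^Nv_j^2=\frac1{\nu(\{0\})},\qquad \Delta=\nu\big((-\infty,0)\big)-\nu\big((0,\infty)\big).$$
The next lemma is the Chebyshev–Markov–Stieltjes inequality [2]. We recall its short proof.

**Lemma 2.** *If $Z$ has the same first $2N$ moments as $Y$, then*
$$\mathbb P[Z>0]\ge\nu\big((0,\infty)\big)=\tfrac12\big(1-\tfrac1K-\Delta\big).$$

*Proof.* For $\ell\le2n$, the moment $\langle e_0,J^\ell e_0\rangle$ of $\nu$ does not involve $d_n$, so it equals $\mathbb E[Y^\ell]$. Let $Q$ be the polynomial of degree at most $2n$ that agrees with $1_{(0,\infty)}$ at all atoms and has zero derivative at the $n$ nonzero atoms. Rolle's theorem locates the other $n-1$ zeros of $Q'$, one between each pair of consecutive atoms with equal values. Each nonzero atom is therefore a local maximum, and $Q\le1_{(0,\infty)}$. Hence $\mathbb P[Z>0]\ge\mathbb E[Q(Z)]=\int Q\,d\nu$. ∎

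It thus suffices to show that $\frac1K+\Delta<\frac12$. We begin with $K$. Write $h=(1+\eta)(1+2\eta)$.

**Lemma 3.** *We have $v_0^2+\dots+v_4^2\ge1.76$. If $N=6$, then $K>2$, and $K\ge2.1125$ when $x\le\frac1{30}$. If $N=7$, then $K\ge\frac{35}{16}$, and $K>2.32$ when $x\ge0.04$.*

*Proof.* By (1), $v_0=1$, $v_1=0$, and
$$v_2^2=\frac{c_1}{2(1+2\eta)},\quad v_3^2=\frac{2xc_1}{3h},\quad v_4^2=\frac{3c_1(1+\eta-2x)^2}{8h},\quad v_5^2=\frac{2xc_1(5+3\eta-6x)^2}{15h(1-\eta)},$$
$$v_6^2=\frac{5c_1(3-26x+24x^2-\delta_6)^2}{144(1-\eta^2)(1-4\eta^2)},\qquad v_7^2=\frac{xc_1(35-154x+120x^2-\delta_7)^2}{140(1-\eta^2)(1-4\eta^2)(1-3\eta)},$$
where $\delta_6=\eta(3\eta+6x)$ and $\delta_7=\eta(28+39\eta-18x)$.

We compare each term with its value at $\eta=0$, keeping $x$ fixed. The term $v_2^2$ gains at least $\frac37\eta$, the term $v_3^2$ loses at most $\frac1{36}\eta$, and $v_4^2,v_5^2$ lose nothing. For the last two terms we use
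$$(1+\epsilon)(f-\delta)^2\ge f^2-(1+1/\epsilon)\delta^2$$
with $\epsilon=3\eta$ and $\epsilon=6\eta$ respectively. Since $\delta_6\le\frac74\eta$ and $x\delta_7^2\le179\eta^2$, they lose at most $0.045\eta$ and $0.32\eta$. The losses add up to less than $\frac37\eta$.

Each partial sum is therefore at least its value at $\eta=0$. For the sums up to $4$, $6$ and $7$, these values are
$$k_4=\tfrac{15}8-\tfrac56x+\tfrac32x^2,\qquad k_6=\tfrac{35}{16}-\tfrac{35}{12}x+\tfrac{791}{36}x^2-\tfrac{578}{15}x^3+20x^4,$$
$$k_7=\tfrac{35}{16}+\tfrac{35}6x-\tfrac{1981}{36}x^2+\tfrac{2863}{15}x^3-244x^4+\tfrac{720}7x^5 .$$
On $[0,\frac14]$ we have $k_4\ge k_4(\frac14)>1.76$ and $k_6\ge\frac{35}{16}-\frac{35}{12}x+12x^2>2$. On $[0,\frac1{30}]$ we have $k_6\ge\frac{35}{16}-\frac{35}{12}x+20x^2\ge2.1125$.

The derivative $k_7'$ is convex on $[0,\frac14]$. It is positive at $0$ and at $0.22$, while $-0.066<k_7'(0.21)<0$ and $k_7''(0.21)>0$. The only interior local minimum of $k_7$ thus lies in $[0.21,0.22]$. Since $k_7(0.21)>2.3208$, this minimum exceeds $2.3208-0.00066>2.32$. Together with $k_7(0)=\frac{35}{16}$ and $k_7(0.04)>2.34$, this proves the lemma. ∎

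We now turn to the asymmetry $\Delta$. For $t>0$, let $\psi=(J-it)^{-1}e_0$ and
$$\theta_j(t)=t^2\sum_{l=j}^n|\psi_l|^2,\qquad T_j=\frac2\pi\int_0^\infty\theta_j(t)\,dt .$$
Then $T_2\ge T_3\ge\dots\ge T_{n+1}=0$, and Lemma 5 will show that $T_2$ is finite. Let $w$ be the solution of $b_jw_{j-1}+d_jw_j+b_{j+1}w_{j+1}=0$, $1\le j\le n$, with $w_0=0$ and $w_1=1/b_1$.

**Lemma 4.** *The following identity holds:*
$$\Delta=\sum_{j=2}^nv_jw_j\,(T_j+T_{j+1}).$$

*Proof.* Since $\operatorname{Re}\psi_0=\int\frac y{y^2+t^2}\,d\nu(y)$, we have $\Delta=-\frac2\pi\int_0^\infty\operatorname{Re}\psi_0\,dt$. Within this proof, put $\psi_{n+1}=v_{n+1}=0$. The vector $\psi$ satisfies
$$b_1\psi_1-it\psi_0=1,\qquad b_j\psi_{j-1}+(d_j-it)\psi_j+b_{j+1}\psi_{j+1}=0\quad(1\le j\le n).\tag{3}$$
Multiplying row $l$ by $\bar\psi_l$, taking imaginary parts and summing over $l\ge j$ gives
$$\theta_j=t\operatorname{Im}(b_j\psi_{j-1}\bar\psi_j).\tag{4}$$

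Consider the Wronskians
$$\alpha_j=b_j(v_{j-1}\psi_j-v_j\psi_{j-1}),\qquad\beta_j=b_j(w_{j-1}\psi_j-w_j\psi_{j-1}).$$
By (3), $\alpha_{j+1}=\alpha_j+itv_j\psi_j$ and $\beta_{j+1}=\beta_j+itw_j\psi_j$. Moreover, $v_j\beta_j+w_j\alpha_j$ equals $-2b_jv_jw_j\psi_{j-1}$ plus a real multiple of $\psi_j$. Using (4), we obtain
$$\begin{aligned}\operatorname{Re}(\alpha_{j+1}\bar\beta_{j+1})-\operatorname{Re}(\alpha_j\bar\beta_j)&=t^2v_jw_j|\psi_j|^2-\operatorname{Re}\big[it\bar\psi_j(v_j\beta_j+w_j\alpha_j)\big]\\&=v_jw_j\big(t^2|\psi_j|^2-2\theta_j\big)=-v_jw_j(\theta_j+\theta_{j+1}).\end{aligned}$$
We sum this over $1\le j\le n$. At one end, $\alpha_{n+1}=0$. At the other, the first equation of (3) gives $\operatorname{Re}(\alpha_1\bar\beta_1)=-\operatorname{Re}(b_1\psi_1\bar\psi_0)=-\operatorname{Re}\psi_0$. Since $v_1=0$, it follows that
$$-\operatorname{Re}\psi_0=\sum_{j=2}^nv_jw_j(\theta_j+\theta_{j+1}).$$
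Integrating in $t$ proves the identity. ∎

The integrals $T_j$ can be bounded without reference to $d_n$. The argument is a form of Weyl's nested circles [2].

**Lemma 5.** *We have $T_2\le0.20025\,b_1$, $T_4\le0.0801\,b_1$ and $T_5\le0.0603\,b_1$. If $x\ge0.16$, then $T_5\le0.0593\,b_1$.*

*Proof.* Evaluate the $\phi_j$ at $it$, where they do not vanish, and let $L_j=\sum_{l\le j}|\phi_l|^2$. For $1\le j\le n$, the recurrences (1) and (3) give
$$b_j(\phi_{j-1}\psi_j-\phi_j\psi_{j-1})=1,\qquad\operatorname{Im}(b_j\phi_{j-1}\bar\phi_j)=-tL_{j-1}.$$
Eliminating $\psi_{j-1}$ from (4) and writing $\rho=t|\psi_j|/|\phi_j|$, we find
$$\rho^2|\phi_j|^2\le\theta_j\le\rho-L_{j-1}\rho^2.\tag{5}$$
In particular, $\theta_j\le1/(4L_{j-1})$ and $\rho\le1/L_j$. By (1),
$$\begin{aligned}|\pi_2|^2&=(t^2+c_1)^2+xt^2,\\|\pi_3|^2&=t^2(t^2+3+7\eta-2x)^2+x(3t^2+2c_1)^2,\\|\pi_4|^2&=\big(t^4+(6+10\eta-11x)t^2+c_1(c_3-6x)\big)^2+xt^2(6t^2+14+30\eta-6x)^2.\end{aligned}$$
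These are polynomials in $t^2$ with nonnegative coefficients, because the $\pi_j$ have real zeros. In $|\pi_3|^2$, the coefficients of $t^2$ and $t^4$ are $(3+7\eta)^2+4x(2\eta+x)\ge9h$ and $6+14\eta+5x\ge6h/c_1$. In $|\pi_4|^2$, they are
$$2c_1c_3(6+10\eta)+x\big(58+240\eta+342\eta^2-36(1-\eta)x+36x^2\big)\ge(36+49x)h,$$
$$(6+10\eta)^2+2c_1c_3+x(24+104\eta+49x)\ge42h .$$
Put $t=b_1z$. Using $c_2\le2c_1$, $c_2c_3=6h$, $c_4=4$ and Lemma 3, we get
$$L_1=1+z^2,\qquad L_2\ge\tfrac12(1+z^2)(3+z^2),$$
$$L_3\ge\tfrac32+\tfrac72z^2+\tfrac32z^4,\qquad L_4\ge1.76+(5+2x)z^2+\tfrac{13}4z^4.$$
The bounds on $T_4$ and $T_5$ now follow from $\theta_j\le1/(4L_{j-1})$ and the formula
$$\frac2\pi\int_0^\infty\frac{dz}{A+Bz^2+Cz^4}=\frac1{\sqrt{A(B+2\sqrt{AC})}}.$$

For $j=2$ and $z\ge1$, we have $\rho\le\frac2{(1+z^2)(3+z^2)}\le\frac1{2L_1}$, so (5) yields $\theta_2\le2/(3+z^2)^2$. Therefore
$$\frac{T_2}{b_1}\le\frac2\pi\left[\int_0^1\frac{dz}{4(1+z^2)}+\int_1^\infty\frac{2\,dz}{(3+z^2)^2}\right]=\frac18+\frac2{9\sqrt3}-\frac1{6\pi}<0.20025.\qquad∎$$

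Each product $v_jw_j$ is an odd polynomial in $\gamma$. We can thus define $\kappa_j$ by $\gamma\kappa_j=v_jw_j+2\sum_{l<j}v_lw_l$ and rewrite Lemma 4 as
$$\Delta=\gamma\sum_{j=2}^n\kappa_j\,(T_j-T_{j+1}).\tag{6}$$
The products $v_jw_j$ oscillate in sign, but the $\kappa_j$ do not.

**Lemma 6.** *All the $\kappa_j$ are positive, and*
$$\kappa_2,\kappa_3\le0.5,\qquad\kappa_4\le0.8,\qquad\kappa_5,\kappa_6\le1.1125,\qquad\kappa_7\le1.4 .$$
*If $x\ge0.16$, then $\kappa_4\le0.564$ and $\kappa_7\le1.1125$.*

*Proof.* The recurrences give $\kappa_2=\frac1{2(1+2\eta)}$ and $\kappa_3=\frac{1-\eta+2x}{3h}$, which settles these two cases. For $j\ge4$, they give $\kappa_j=(g_j+\eta r_j)/(c_2\cdots c_j)$, where
$$\begin{aligned}g_4&=19-40x+36x^2,\\g_5&=70+512x-1176x^2+576x^3,\\g_6&=735-5296x+28228x^2-38688x^3+14400x^4,\\g_7&=3990+66220x-585880x^2+1637520x^3-1647360x^4+518400x^5,\end{aligned}$$
$$\begin{aligned}r_4={}&32-108x+45\eta,\\r_5={}&(-126+1592x-2088x^2)+\eta(-262+1800x)-450\eta^2,\\r_6={}&(-522-17684x+65448x^2-49824x^3)+\eta(1380-19128x+43092x^2)\\&+\eta^2(1098-23940x)+6525\eta^3,\\r_7={}&(-26250+120032x-1053096x^2+2455776x^3-1486080x^4)\\&+\eta(20724+60888x-382536x^2+647568x^3)\\&+\eta^2(-14700+166176x-662904x^2)+\eta^3(20214+644220x)-160650\eta^4.\end{aligned}$$
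For $0\le x\le\frac14$ and $0\le\eta\le\frac1{12}$, the following bounds hold.

| $j$ | $g_j$ lies in | $r_j$ lies in | $c_2\cdots c_j$ is at least |
|---|---|---|---|
| 4 | $[11,\ 19]$ | $[0,\ 36]$ | $24+72\eta$ |
| 5 | $[70,\ 133.5]$ | $[-152,\ 158]$ | $120+228\eta$ |
| 6 | $[357,\ 735]$ | $[-2100,\ -395]$ | $720-300\eta$ |
| 7 | $[3585,\ 6320]$ | $[-29700,\ -15800]$ | $5040-17220\eta$ |

To check the entries for $r_j$, bound the coefficient of each power of $\eta$ separately, using $0\le x^{l+1}\le x^l/4$ to reduce to quadratics. For example, the first bracket of $r_7$ is at most $-26250+120032x-439152x^2\le-18047$. It is at least $-26250+x(120032-1053096x+2084256x^2)\ge-29494$.

The function $g_4$ is decreasing, with $g_4(0.16)<13.53$, and $g_5$ is increasing. The function $g_6$ is convex and at least $735-5296x+18556x^2$.

The derivative $g_7'$ is convex, with $0<g_7'(0.08)<652$, $g_7'(0.09)<0$ and $g_7'(\frac14)<0$. Hence $g_7$ increases up to a point of $[0.08,0.09]$ and decreases afterwards. The values $g_7(0.08)<6311$ and $g_7(\frac14)=3585$ give its entry in the table. For $x\ge0.16$ we also have $g_7\le g_7(0.16)<5270$.

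The lower bounds in the table show that $\kappa_j>0$. Each resulting upper bound on $\kappa_j$ is a ratio of linear functions of $\eta$, so it is largest at $\eta=0$ or $\eta=\frac1{12}$. Evaluating at these two points gives the stated values. ∎

**Corollary 1.** *The inequality $\frac1K+\Delta<\frac12$ holds if $N=7$. It also holds if $N=6$ and $mp\ge30$.*

*Proof.* If $\gamma\le0$, then $\Delta\le0$ by (6) and Lemma 6, while $K>2$ by Lemma 3.

Let $\gamma>0$. Suppose that $\frac12\le\kappa'\le\kappa''$, that $\kappa_4\le\kappa'$, and that $\kappa_j\le\kappa''$ for $5\le j\le n$. Then (6) gives
$$\Delta\le\gamma\big[\tfrac12T_2+(\kappa'-\tfrac12)T_4+(\kappa''-\kappa')T_5\big].$$
By Lemmas 5 and 6, we get $\Delta\le C\sqrt{c_1x}$ with $C=0.161$ in general, $C=0.1378$ if $x\ge0.16$, and $C=0.143$ if $N=6$.

For $N=7$, note that $\frac12-\frac1{2.32}>0.06896$ and consider three ranges.

- If $x\le0.04$, then $c_1x\le0.05$, and $\Delta<0.037<\frac12-\frac{16}{35}$.
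- If $0.04\le x\le0.16$, then $c_1x\le\frac2{11}$. This follows from $c_1\le\frac{25}{22}$ when $m\ge25$, and from (2) when $m\le24$. Hence $\Delta<0.0687$.
- If $x\ge0.16$, then $c_1x\le\frac14$, and $\Delta\le0.0689$.

In each range, Lemma 3 gives the conclusion.

For $N=6$ and $\gamma>0$, we have $s=mp\ge30$, so $x\le c_1x\le\frac1{30}$ by (2). Then
$$\frac1K+\Delta\le\frac1{2.1125}+\frac{0.143}{\sqrt{30}}<0.4995.\qquad∎$$

The integer expectations within 3 of either end of the range are handled by inclusion–exclusion.

**Lemma 7.** *Let $m\ge15$ and $X\in B_k(m,\frac am)$, with $a$ an integer. Then $\mathbb P[X>a]>\frac14$ if $k=14$ and $1\le a\le3$, or if $k=12$ and $1\le m-a\le3$.*

*Proof.* The Bonferroni inequalities [8] state that the partial sums of $\sum_{j\ge r}(-1)^{j-r}\binom{j-1}{r-1}\mathbb E\binom Xj$ are alternately upper and lower bounds on $\mathbb P[X\ge r]$. The sums up to $k-1$ and up to $k$ are the same for $X\in B_k(m,p)$ as for $X^*\sim B(m,p)$. Thus, for $1\le r<k$,
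$$\big|\mathbb P[X\ge r]-\mathbb P[X^*\ge r]\big|\le\binom{k-1}{r-1}\frac{(mp)^k}{k!}.\tag{7}$$

Let $p=\frac am$, $a'=m-a$ and $f(l)=e^{-l}l^l/l!$. Since $f$ is decreasing, $\mathbb P[X^*=a]=f(a)f(a')/f(m)\ge f(\min(a,a'))$. Keeping three terms of the tail, we obtain
$$\mathbb P[X^*>a]\ge f\big(\min(a,a')\big)\sum_{j=1}^3\prod_{l=0}^{j-1}\frac{a(a'-l)}{a'(a+l+1)}.$$
When the smaller of $a$ and $a'$ is fixed, the right-hand side is least at $m=15$.

For $a=1,2,3$, it exceeds $0.253$, $0.291$ and $0.298$ respectively. The corresponding errors in (7) are below $10^{-9}$, $10^{-4}$ and $0.016$. For $a'=1,2,3$, it exceeds $0.34$, and (7) applied to $m-X$ with $r=a'$ gives an error below $0.062$. ∎

Both counterexamples come from the following construction.

**Lemma 8.** *Let $G$ have finite moments and infinite support. Let $\mu$ be a finitely supported probability measure with the same first $2r-1$ moments as $G$, and whose moment of order $2r$ is at most that of $G$. For every $\epsilon\in(0,1)$, there is a finitely supported probability measure $\mu'$ with the same first $2r+1$ moments as $G$, with at least $2r+2$ atoms and no atom at $0$, such that*
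$$\mu'\big((0,\infty)\big)<\mu\big((0,\infty)\big)+\epsilon .$$

*Proof.* Mix $\mu$ with the Gauss quadrature of $G$ on $2r+2$ nodes, giving the latter weight $\epsilon/2$. The moments of orders $2r$ and $2r+1$ of the mixture fall short of those of $G$ by some $D\ge0$ and $D'\in\mathbb R$.

For large $M$, add mass $D/(2M^{2r})$ at each of $\pm M$, add mass $|D'|/M^{2r+1}$ at $M\operatorname{sgn}D'$, and move any atom at $0$ to $-1/M$. The moments of orders $0,\dots,2r+1$ are now correct up to $O(1/M)$. Since Vandermonde matrices are invertible, changes of size $O(1/M)$ in the weights of the $2r+2$ Gauss nodes remove these errors. All weights remain positive for large $M$. ∎

We can now prove the three theorems.

*Proof of Theorem 3.* Part (a) follows from Lemma 2 and Corollary 1 with $N=7$.

For (b), let $G+9$ be Poisson with mean 9. The monic orthogonal polynomials of $G$ satisfy $\pi_{j+1}=(y-j)\pi_j-9j\pi_{j-1}$. The construction preceding Lemma 2, with $N=6$, gives a measure $\mu$ with the same first 12 moments as $G$. Its nonzero atoms are the zeros of
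$$55y^6+1983y^5-47840y^4-58725y^3+2846830y^2-202143y-29546397 .$$
This polynomial changes sign in $(3.86,3.87)$, $(8.3,8.4)$ and $(13,14)$. By Descartes' rule it has no other positive zero. On these three intervals, $\sum_{j\le6}\pi_j(y)^2/(9^jj!)$ exceeds $4.5$, $43$ and $1000$ respectively. Hence
$$\mu\big((0,\infty)\big)<\tfrac1{4.5}+\tfrac1{43}+\tfrac1{1000}<0.247.$$
Apply Lemma 8 with $r=6$ and $\epsilon=0.001$, and translate by 9. The moments of $B(m,\frac9m)$ tend to the Poisson moments. For large $m$, changes of size $o(1)$ in 14 of the weights therefore match its first 13 moments exactly. ∎

*Proof of Theorem 1.* The case $p=1$ is trivial. If $m\le14$, the trials are independent, and the two claims are those of [9] and [7] quoted in Section 1.

Let $m\ge15$ and $\frac{0.29}m\le p<1$. We show that $\mathbb P[X>mp]>\frac14$. If $mp<1$, then (7) gives
$$\mathbb P[X\ge1]\ge1-e^{-0.29}-\tfrac1{14!}>\tfrac14.$$
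Otherwise, by Lemma 1 we may assume that $mp$ is an integer $a$ with $1\le a\le m-1$. Lemma 7 covers $\min(a,m-a)\le3$, and Theorem 3(a) covers all other values. ∎

*Proof of Theorem 2.* For (a), Lemma 1 reduces to an integer expectation $a\ge30$. If $m-a\le3$, apply Lemma 7. Otherwise, apply Lemma 2 and Corollary 1 with $N=6$.

For (b), let $G$ be standard normal and let $\mu$ be its five-point Gauss quadrature. This measure has the first 9 moments of $G$, and its tenth moment is smaller by $5!$. It is symmetric with mass $\frac8{15}$ at $0$, so $\mu((0,\infty))=\frac7{30}$. Apply Lemma 8 with $r=5$.

Send each atom $y$ of $\mu'$ to the integer nearest to $mp+y\sqrt{mpq}$. For large $m$, these integers are distinct and lie in $[0,m]$, and those with $y<0$ are smaller than $mp$. The standardized binomial moments tend to those of $G$, so changes of size $o(1)$ in 12 of the weights give the first 11 moments of $B(m,p)$ exactly. By the observation following Definition 1, the result is the distribution of some $X\in B_{11}(m,p)$. ∎

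The lower tail follows by symmetry.

**Corollary 2.** *If $X\in B_{14}(m,p)$ and $p<1-\frac1m$, then $\mathbb P[X\le\mathbb E[X]]>\frac14$.*

*Proof.* Apply Theorem 1 to $m-X\in B_{14}(m,1-p)$. ∎

## 4 Conclusion

The inequality of Greenberg and Mohri keeps its tight constant under 14-wise independence and loses it under 11-wise independence. The exact threshold is 12 once the expectation reaches 30, and it is 14 for the moment problem of Theorem 3. Whether 12-wise independence also suffices for expectations below 30 remains open.
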